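# Exact Worst-Case Local Rates of Sequential Convex Programming Methods with Line Search in the Nonoscillatory Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— With full steps, Sequential Convex Programming (SCP) and Sequential Convex Quadratic Programming (SCQP) are known to share one local contraction rate α. We determine what becomes of this rate under Armijo backtracking on the ℓ₁ exact penalty function, with no remedy for the Maratos effect. We consider nondegenerate minimizers of analytic problems with 0 < α < 1 at which the slowest error mode does not alternate in sign. The Armijo constant is below min{1/2, 1 − α²}, and the initial guess lies near the solution, outside a set of density zero. The worst-case rate of SCQP, over all such problems and all exact penalty parameters, is then an explicit function of α and the two line search constants. For step halving, and in the limit of a small Armijo constant, there are two sharp thresholds. Below α = √3 − 1 full steps are eventually accepted. Below α = 3/4 the rate stays bounded away from one, and above it convergence can be arbitrarily slow. SCP has the same worst-case rate if every active inequality has an affine inner or an affine outer function. Without this restriction, SCP can be arbitrarily slow for every α, even on problems where SCQP retains the rate α.**

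## I. Introduction

We study nonlinear programs (NLP) of the form

$$\min_{w\in\mathbb R^n}\ \phi_0(F_0(w))\quad\text{s.t.}\quad \phi_i(F_i(w))\le 0,\ \ i=1,\dots,n_f,\qquad g(w)=0, \tag{1}$$

where the outer functions $\phi_i$ are convex and all functions are four times continuously differentiable. We write $f_i:=\phi_i\circ F_i$.

Sequential Convex Programming (SCP) [14] linearizes $F_i$ and $g$ and solves the convex problem that remains. Sequential Convex Quadratic Programming (SCQP) [15] linearizes all constraints and puts the curvature of the $\phi_i$ into the Hessian of a quadratic program. Messerer and Diehl [11] proved that the two methods have the same local rate $\alpha$ and characterized it by two matrix inequalities. They also argued heuristically that SCP should behave better far from a solution.

Their theorem concerns full steps. The standard way to obtain convergence from remote initial guesses is to backtrack on an exact penalty function [7], [12]. Such a line search can reject full steps arbitrarily close to the solution, which is the Maratos effect [9]. The usual estimates only guarantee a step length inversely proportional to the product of penalty parameter and constraint curvature. They leave open whether $\alpha$ says anything about the methods with line search.

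### A. Contribution and related work

Let the line search try the step lengths $\mathcal T:=\{1,\beta,\beta^2,\dots\}$, $\beta\in(0,1)$, with Armijo constant $\eta$. For $a\in(0,1)$ define

$$\chi_a(t):=2a-1+t(1-a)^2,$$

$$\tau(a):=\inf\{t\in\mathcal T:\ t=1\ \text{ or }\ \chi_a(t)>\beta(1-\eta)\},\qquad \rho(a):=1-\tau(a)(1-a). \tag{2}$$

We use the regularity assumptions of [11], with $0<\alpha<1$ and $0<\eta<\min\{1/2,1-\alpha^2\}$. We also assume that $-\alpha$ is not an eigenvalue of the full-step iteration matrix, and call this the *nonoscillatory* case. For analytic problems, and nearby initial guesses outside a set of density zero at the solution, we prove the following.

1. The worst-case rate of SCQP is exactly $\rho(\alpha)$. The bound involves neither the penalty parameter nor the constraint curvature. For $\beta=1/2$ it equals $\alpha$ if and only if $\alpha\le\sqrt{3-\eta}-1$, and it equals $1$ if and only if $\alpha\ge(3-\eta)/4$.
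2. The same holds for SCP if each active inequality has an affine $\phi_i$ or an affine $F_i$.
3. On the whole class (1), the worst-case rate of SCP is $1$ for every $\alpha$, $\beta$ and $\eta$.

Thus the equivalence of the two methods does not survive a line search, and in the worst case SCQP is the better one. We also show that the result on full steps fails in the oscillatory case.

The exact rates in [11], [15], in the survey [10] and in the recent work [6] concern iterations without line search. Bai and Mei [1] obtain an explicit rate for a first-order SQP method with a fixed step size. They observe that the constraint violation stays quadratic in the error, a scaling that we also use, and they suggest a line search without analyzing it. Byrd and Nocedal [4] prove R-linear convergence of reduced Hessian methods with line search, without a sharp constant.

The Maratos effect is normally avoided by modifying the algorithm [3], [5], [12]. The closest positive result we know for the unmodified line search is due to Izmailov [8], who studies acceptance of full exact-Hessian steps near critical multipliers. Slow convergence is known from Yuan's trust region example [16], and for SCP it was described as "crawling" by Reynolds and Mesbahi [13].

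### B. Notation and Preliminaries

Jacobians are denoted by a prime, and $J_i:=F_i'$. LICQ stands for the linear independence constraint qualification, and KKT for the Karush–Kuhn–Tucker conditions.

Fix a KKT point $w^*$ with active set $\mathcal A$. The active constraints are collected in $G:=(f_{\mathcal A},g)$, with multipliers $\gamma^*=(\mu^*,\lambda^*)$. We set $\Gamma:=G'(w^*)$ and $L:=f_0+\gamma^{*\top}G$, and let $Z$ be a basis of $\ker\Gamma$. For a matrix $H$ we write $\widetilde H:=Z^\top HZ$.

The primal error is $x:=w-w^*$, and the *rate* of a sequence is $\limsup_k\|x_k\|^{1/k}$. The letters $c,C,\delta$ denote positive constants that do not depend on $k$ and may change from line to line.

## II. Sequential Convex and Convex Quadratic Programming

Both methods compute a direction $d$ from

$$\min_d\ m_0(d)\quad\text{s.t.}\quad m_i(d)\le0,\ \ i=1,\dots,n_f,\qquad g(w)+g'(w)d=0. \tag{3}$$

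SCP uses $m_i(d)=\phi_i(F_i(w)+J_i(w)d)$ for all $i$. SCQP uses $m_i(d)=f_i(w)+\nabla f_i(w)^\top d$ and adds $\frac12d^\top B(w,\mu)d$ to $m_0$, where

$$B(w,\mu):=B_0(w)+\sum_{i\ge1}\mu_iB_i(w),\qquad B_i:=J_i^\top\nabla^2\phi_i(F_i)J_i .$$

Let $B_*$ be the value of $B$ at the solution and $E_*:=\nabla^2L(w^*)-B_*$. The full-step rate of [11] is the smallest $\alpha\ge0$ with

$$-\alpha\widetilde B_*\preceq\widetilde E_*\preceq\alpha\widetilde B_* .$$

**Assumption 1:** LICQ and strict complementarity hold at $w^*$, $\widetilde B_*\succ0$, and $0<\alpha<1$. Moreover, the solution is nonoscillatory, that is, $\widetilde E_*\prec\alpha\widetilde B_*$.

The last condition holds in particular if $\widetilde E_*\prec0$, but it allows indefinite $\widetilde E_*$. Define

$$A:=-Z\widetilde B_*^{-1}Z^\top E_* .$$

This matrix maps into $\ker\Gamma$, where it is self-adjoint for the inner product given by $B_*$. Hence its eigenvalues are real and the nonzero ones are semisimple. If $Av=av$ with $a\neq0$, then

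$$v^\top\nabla^2L(w^*)v=(1-a)\,v^\top B_*v. \tag{4}$$

By Assumption 1, $\alpha$ is an eigenvalue and all other eigenvalues have smaller modulus. Let $\Pi$ be its spectral projector.

Near the solution, the multipliers of inactive constraints vanish after one iteration. We therefore let $\mu$ denote the multipliers of the active inequalities and take $z=(w,\mu)$ as the state. For SCP, $\mu$ has no influence on the iteration.

**Lemma 1:** For $z$ near $z^*$, subproblem (3) of either method has a unique solution $d$, with active set $\mathcal A$ and multipliers $\gamma^+$. These are $C^2$ functions of $z$, analytic if the data are analytic, and

$$d=(A-I)x+\mathcal O(\|z-z^*\|\,\|x\|),\qquad \gamma^+-\gamma^*=\mathcal O(\|x\|). \tag{5}$$

*Proof:* By [11, Lemmas 2 and 4 and eq. (24)], the active set is stable, the implicit function theorem applies to the KKT equations of (3), and the derivative of $w+d$ with respect to $w$ at $z^*$ is $A$. Since $d=0$ and $\gamma^+=\gamma^*$ whenever $w=w^*$, integrating the derivative along the segment from $w^*$ to $w$ gives (5). ∎

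## III. Line Search

Define the constraint violation, the merit function and the predicted decrease by

$$V(w):=\sum_{i\ge1}\max\{f_i(w),0\}+\|g(w)\|_1,\qquad P:=f_0+\sigma V,\qquad D:=\sigma V(w)-\nabla f_0(w)^\top d .$$

A step length $t$ is *accepted* if

$$P(w+td)\le P(w)-\eta tD, \tag{6}$$

and *rejected* otherwise. A *run* takes the largest accepted $t_k\in\mathcal T$, sets $w_{k+1}=w_k+t_kd_k$, and takes $\mu_{k+1}$ from the subproblem.

**Assumption 2:** $\sigma>\|\gamma^*\|_\infty$ and $0<\eta<\min\{1/2,\,1-\alpha^2\}$.

Assumptions 1 and 2 hold throughout this section and the next. Near $w^*$ we have $P=L+N(G)$, where

$$N(y):=\sum_{i\in\mathcal A}\big(\sigma\max\{y_i,0\}-\mu_i^*y_i\big)+\sum_{j}\big(\sigma|y_j|-\lambda_j^*y_j\big)$$

and $j$ ranges over the equality constraints. The function $N$ is convex and positively homogeneous, and $N(y)\ge c\|y\|$.

**Lemma 2:** There is $t_{\min}\in\mathcal T\setminus\{1\}$ such that, near $z^*$, all $t\le t_{\min}$ are accepted. There is also $C$ such that $t=1$ is accepted near $z^*$ whenever $\|G(w)\|\ge C\|d\|^2$.

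*Proof:* The Lagrangian of (3) with multipliers $\gamma^+$ has the value $f_0+\gamma^{+\top}G$ at $0$. At $d$ it is stationary and has the value $m_0(d)\ge f_0+\nabla f_0^\top d$. Between these points its Hessian is $B_*+o(1)$. Hence

$$D\ge\sigma V-\gamma^{+\top}G+\tfrac12d^\top B_*d-o(\|d\|^2).$$

Here $\sigma V-\gamma^{+\top}G\ge c\|G\|$. Also $\Gamma d=-G+o(\|d\|)$ and $B_*+\Gamma^\top\Gamma\succ0$. It follows that $D\ge c(\|G\|+\|d\|^2)$.

In both methods $d$ satisfies the linearized constraints, for SCP by convexity of the $m_i$. Therefore $P(w+td)\le P(w)-tD+Ct^2\|d\|^2$, and both claims follow. ∎

The constant $t_{\min}$ depends on $\sigma$ and on the problem. It will not appear in the final result. For a sequence of step lengths, put

$$S_k(a):=\prod_{j<k}\big(1-t_j(1-a)\big).$$

We say that a run *follows the mode* $a>0$ if $x_k/S_k(a)$ converges to a nonzero eigenvector of $A$ with eigenvalue $a$. The next lemma uses the classical asymptotic theory of perturbed difference equations, cf. [2].

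**Lemma 3:** There are an open ball $U$ around $z^*$ and a constant $C_0$ such that, for every $z_0\in U$ and all step lengths in $[t_{\min},1]$, we have $z_k\to z^*$ and

$$\|x_k\|\le C_0S_k(\alpha)\|x_0\|,\qquad \frac{x_k}{S_k(\alpha)}\to x_\infty\in\operatorname{range}\Pi,\qquad \|x_\infty-\Pi x_0\|\le C_0\|z_0-z^*\|^2. \tag{7}$$

If $\widetilde E_*\prec0$, every run from $U$ follows a mode $a\in(0,\alpha]$ or eventually takes full steps.

*Proof:* Let $\varepsilon_k:=\|z_k-z^*\|$. By (5),

$$x_{k+1}=\big((1-t_k)I+t_kA\big)x_k+\mathcal O(\varepsilon_k\|x_k\|),\qquad \varepsilon_{k+1}=\mathcal O(\|x_k\|). \tag{8}$$

Choose a norm with $\|x\|=\|\Pi x\|+\|(I-\Pi)x\|$ in which $A$ has norm less than $\alpha$ on $\ker\Pi$. Then $\|x_{k+1}\|\le(1-t_k(1-\alpha)+C\varepsilon_k)\|x_k\|$. For small $\varepsilon_0$, the $\varepsilon_k$ thus decay geometrically, with $\sum_k\varepsilon_k\le C\varepsilon_0$. This gives the first bound in (7).

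The increments of $\Pi x_k/S_k(\alpha)$ are $\mathcal O(\varepsilon_k\|x_0\|)$. The sequence $(I-\Pi)x_k/S_k(\alpha)$ contracts by a fixed factor, up to errors of the same size. This gives the rest of (7).

Now let $\widetilde E_*\prec0$. If some $x_k=0$, all later steps are zero and $t=1$ is accepted, so assume $x_k\ne0$. The matrix $A$ is diagonalizable, with nonzero eigenvalues $\alpha=a_1>\dots>a_l>0$, and $\ker A\cap\ker\Gamma=\{0\}$.

Fix $j\le l$. Let $r_k$ be the sum of the norms of the components of $x_k$ for eigenvalues below $a_j$, divided by the corresponding sum for $a_1,\dots,a_j$. As long as $r_k$ is below any fixed bound, (8) gives $r_{k+1}\le(1-c)r_k+o(1)$. Hence $r_k\to0$ or $r_k\to\infty$.

Suppose $r_k\to0$ for some $j$, and take the smallest such $j$. Then all components of $x_k$ except the $j$-th are $o(\|x_k\|)$. The $j$-th component of $x_k/S_k(a_j)$ has summable relative increments, so it has a nonzero limit.

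If there is no such $j$, then $x_k/\|x_k\|$ approaches $\ker A$. Thus $\|G(w_k)\|\ge c\|x_k\|$ for large $k$, and Lemma 2 gives $t_k=1$. ∎

## IV. Local Convergence Analysis

We call (1) *split* if for every $i\in\mathcal A$ at least one of $\phi_i$ and $F_i$ is affine. In this section the method is either SCQP on an arbitrary problem or SCP on a split problem.

A hat marks the components of $G$ that the method linearizes. For SCQP these are all components. For SCP they are the equalities and the inequalities with affine $\phi_i$. We also write $N$ for its restriction to a subset of the components.

Consider a run from $U$ that follows the mode $a$, and put $h:=1-a$. By (5), there are an eigenvector $v$ with $v^\top B_*v=1$ and a sequence $s_k>0$, proportional to $S_k(a)$, such that

$$x_k=\frac{s_k}{h}(v+o(1)),\qquad d_k=-s_k(v+o(1)),\qquad s_{k+1}=(1-t_kh)s_k .$$

Define the scaled violation $y_k:=G(w_k)/s_k^2$ and the curvature vector $q:=\frac12G''(w^*)[v,v]$. Taylor expansion gives

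$$\hat G(w_{k+1})=(1-t_k)\hat G(w_k)+t_k^2s_k^2(\hat q+o(1)). \tag{9}$$

We will also use the relations

$$(1-th)^2=1-t+t\chi_a(t),\qquad \chi_a(t)\le a^2<1-\eta\quad\text{for } t\le1. \tag{10}$$

The first lemma states what a rejection tells us.

**Lemma 4:** There is $\delta>0$ such that, for all large $k$, every rejected $t\in\mathcal T$ satisfies

$$N\big((1-t)\hat y_k+t^2\hat q\big)\ge(1-\eta t)N(\hat y_k)+\delta. \tag{11}$$

*Proof:* Let $p$ be zero on the linearized components and equal to $q$ on the others. On the latter $F_i$ is affine, so $p_i=\frac12v^\top B_i(w^*)v\ge0$. Thus $N(-p)=\gamma^{*\top}p\in[0,\frac12]$.

The active constraints of (3) give $G'(w_k)d_k=-G(w_k)-s_k^2(p+o(1))$. Together with (4) we obtain

$$\begin{aligned}
G(w_k+td_k)/s_k^2&=(1-t)y_k-tp+t^2q+o(1),\\
\big(L(w_k+td_k)-L(w_k)\big)/s_k^2&=-t+t^2h/2+o(1),\\
D_k/s_k^2&=1+N(y_k)-\gamma^{*\top}p+o(1).
\end{aligned}$$

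Since $N$ is Lipschitz, the right side minus the left side of (6), divided by $s_k^2$, equals

$$(1-\eta t)N(y_k)-N\big((1-t)y_k-tp+t^2q\big)+t\big(1-\eta-th/2+\eta\gamma^{*\top}p\big)+o(1). \tag{12}$$

On the components that are not linearized, the argument of the second $N$ is $(1-t)(y_k-tp)$. By subadditivity, (12) is therefore at least

$$(1-\eta t)N(\hat y_k)-N\big((1-t)\hat y_k+t^2\hat q\big)+t\big[1-\eta-th/2-(1-t-\eta)\gamma^{*\top}p\big]+o(1).$$

The bracket is at least $\frac12-\eta$, as one checks at $\gamma^{*\top}p=0$ and $\gamma^{*\top}p=\frac12$. A rejected $t$ exceeds $t_{\min}$ and makes (12) negative, which proves (11). ∎

The next lemma is the core of the analysis. If full steps keep being rejected, the violation aligns with $\hat q$ or with $-\hat q$, and the line search reduces to a scalar recursion.

**Lemma 5:** A run that follows the mode $a$ is of one of two types.

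- *Regular:* $t_k\ge\tau(a)$ for all large $k$. For SCQP, $t_k$ is moreover eventually constant.
- *Exceptional:* $\hat q\ne0$, there are only finitely many full steps, and the series $\sum b_k$ in (13) below converges. This requires $a<1/2$ and implies $t_k>\beta^2/2$ for all large $k$.

*Proof:* *Step 1: full steps persist.* If $t_k=1$, then (9) gives $\hat y_{k+1}=\hat q/a^2+o(1)$. Since $a^2<1-\eta$, inequality (11) cannot hold for $t=1$ at iteration $k+1$ when $k$ is large. Hence a run with infinitely many full steps eventually takes only full steps, and is regular. If $\hat q=0$, then (11) never holds, and again $t_k=1$ eventually.

So let $\hat q\ne0$ and, after discarding finitely many iterates, $t_k<1$ for all $k$. Then (11) with $t=1$ shows that $\hat y_k$ is bounded. With $\pi_k:=\prod_{j<k}(1-t_j)$, equation (9) becomes

$$\frac{\hat G(w_{k+1})}{\pi_{k+1}}=\frac{\hat G(w_k)}{\pi_k}+b_k(\hat q+o(1)),\qquad b_k:=\frac{t_k^2s_k^2}{\pi_{k+1}} . \tag{13}$$

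*Step 2: $\sum b_k=\infty$.* Put $\xi_k:=\pi_ks_k^{-2}\sum_{j<k}b_j$. Summing (13) gives $\hat y_k=\xi_k(\hat q+o(1))$, so $\xi_k$ is bounded. By its definition,

$$\xi_{k+1}=\frac{(1-t_k)\xi_k+t_k^2}{(1-t_kh)^2}\ge t_{\min}^2 . \tag{14}$$

The step length $t_k/\beta$ is rejected. Inserting it into (11) gives, for large $k$,

$$(1-\eta)\xi_k\le t_k/\beta-\delta. \tag{15}$$

We need two growth estimates. First, the numerator in (14) is at least $(1-\eta t_k)\min\{\xi_k,t_k/(1-\eta)\}$. By (10), this yields

$$\xi_{k+1}\ge(1+\delta)\min\{\xi_k,\ t_k/(1-\eta)\}. \tag{16}$$

Second, suppose $t_k<\tau(a)$, so that $\chi_a(t_k)\le\beta(1-\eta)$. By (15) we have $t_k/\xi_k\ge\beta(1-\eta)+\delta$. Hence, with a smaller $\delta$,

$$\frac{\xi_{k+1}}{\xi_k}=\frac{1-t_k+t_k(t_k/\xi_k)}{1-t_k+t_k\chi_a(t_k)}\ge1+\delta .$$

Together these show $\xi_{k+1}\ge(1+\delta)\min\{\xi_k,\tau(a)/(1-\eta)\}$ for all large $k$. Thus eventually $(1-\eta)\xi_k\ge\tau(a)$. Then (15) gives $t_k>\beta\tau(a)$, which means $t_k\ge\tau(a)$ because $\tau(a)\in\mathcal T\cup\{0\}$.

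For SCQP, expression (12) equals $t\psi(\xi_k,t)+o(1)$, where

$$\psi(\xi,t):=(1-\eta)\big(1+N(q)\xi\big)-t\big(N(q)+h/2\big).$$

This function is affine and strictly increasing in $\xi$, and it is positive at $\xi=t/(1-\eta)$. Acceptance of $t_k$ gives $\psi(\xi_k,t_k)\ge-o(1)$. By (14) and (16), $\psi(\xi_{k+1},t_k)\ge c$ for large $k$. So $t_{k+1}\ge t_k$, and $t_k$ is eventually constant.

*Step 3: $\sum b_k<\infty$.* Now $s_k^2/\pi_k\to0$. For $a\ge1/2$ this sequence is nondecreasing by (10), so $a<1/2$. As $\hat y_k$ is bounded,

$$\hat G(w_k)/\pi_k\to0. \tag{17}$$

Redefine $\xi_k:=\pi_ks_k^{-2}\sum_{j\ge k}b_j>0$. Summing the tail of (13) gives $\hat y_k=-\xi_k(\hat q+o(1))$, so $\xi_k$ is again bounded. It satisfies

$$\xi_{k+1}=M(t_k)\big(\xi_k-\theta(t_k)\big),\qquad M(t):=\frac{1-t}{(1-th)^2},\qquad \theta(t):=\frac{t^2}{1-t}. \tag{18}$$

In particular $\theta(t_k)<\xi_k$. If $t<1$ and $\theta(t)\le\xi_k$, the left side of (11) is $\big((1-t)\xi_k-t^2\big)N(-\hat q)+o(1)$, so (11) fails for large $k$. Therefore, for large $k$,

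$$t_k=\max\{t\in\mathcal T\setminus\{1\}:\ \theta(t)<\xi_k\}. \tag{19}$$

Suppose $t:=t_k\le\beta^2/2$ for such a $k$. Then $\xi_k\le\theta(t/\beta)\le t$. Since $M(t)\le1/(1-t)$,

$$\xi_{k+1}-\xi_k\le\frac{t\xi_k-\theta(t)}{1-t}\le-t^3\le-t_{\min}^3 .$$

By (19), $t_{k+1}\le t_k$, and the argument repeats forever. This contradicts $\xi_k>0$. ∎

**Lemma 6:** If the data are analytic and $U$ is small enough, the initial guesses in $U$ with an exceptional run form a Lebesgue null set.

*Proof:* By countable additivity we may fix the mode $a$, an index $k_0$ from which on (18) and (19) hold, the step lengths $t_0,\dots,t_{k_0-1}$, and a bound $K$ on the $\xi_k$. Let $\mathcal W_\ell$ be the set of words $u=(t_{k_0},\dots,t_{k_0+\ell-1})$ that occur in such runs, and let $\omega(u):=\prod_{t\in u}M(t)^{-1}$.

*Step 1: the words have small total weight.* Regard (18) and (19) as a map of $(0,\infty)$ into itself. By induction on $\ell$, the points whose first $\ell$ step lengths are $u$ form an interval. The $\ell$-th iterate maps it affinely, with slope $1/\omega(u)$, onto an interval with left endpoint $0$.

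For $u\in\mathcal W_\ell$ this image contains $\xi_{k_0+\ell}>\theta(t_{\min})$. So the preimage of $(0,\theta(t_{\min}))$ under this affine map has length $\omega(u)\theta(t_{\min})$ and lies in $(0,K)$. For its points, $u$ is exactly the word preceding the first step length below $t_{\min}$. These preimages are therefore pairwise disjoint over all $\ell$ and $u$. Their total length is at most $K$, so

$$\sum_{u\in\mathcal W_\ell}\omega(u)\to0\qquad(\ell\to\infty). \tag{20}$$

Along a single run, with words $u_1,u_2,\dots$, the definition of $\xi_k$ gives

$$\sum_{j\ge\ell}\omega(u_j)\le K\omega(u_\ell)/\theta(t_{\min}). \tag{21}$$

*Step 2: each word confines $z_0$ to a thin set.* Given a word $u$ of length $\ell$, let $w_k(z)$, $k\le k_0+\ell$, be the iterates from $z$ with the prescribed step lengths $(t_0,\dots,t_{k_0-1},u)$. Estimate (5) and the proof of (7) remain valid for complex $z$. We may thus assume that these iterates are holomorphic, and satisfy (7), on the complex ball of twice the radius of $U$.

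We will define functions $H_u$ with the following property. For each exceptional $z_0$, there are a partial derivative $f_u$ of a component of $H_u$ (possibly of order zero), a coordinate $j$, a constant $C$, and a rational cube $R\subset U$ containing $z_0$, all chosen independently of $\ell$, such that

$$|f_{u_\ell}(z_0)|\le C\omega(u_\ell),\qquad |\partial_jf_{u_\ell}|\ge1/C\ \text{ on }R,\qquad\text{for all large }\ell. \tag{22}$$

*Case $a=\alpha$.* Put $H_u(z):=\hat G(w_{k_0+\ell}(z))/\prod_{t\in u}(1-t)$. We have $\hat G(w+td)=(1-t)\hat G(w)+\mathcal O(\|d\|^2)$. By (7), appending a letter to $u$ thus changes $H_u$ by $\mathcal O(\omega(u)\|z-z^*\|^2)$. By (21), $H_{u_\ell}$ converges to a holomorphic $H$, with uniform error $\mathcal O(\omega(u_\ell))$. By (17), $H(z_0)=0$.

To see that $H\not\equiv0$, use LICQ to choose a curve $w(r)=w^*+rv+\mathcal O(r^2)$ with $G(w(r))=0$, and start from $z(r)=(w(r),\mu^*)$. For each fixed $k$ we then have $\hat G(w_k)=r^2c_k\hat q+\mathcal O(r^3)$, where

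$$c_0=0,\qquad c_{k+1}=(1-t_k)c_k+t_k^2h^2S_k(\alpha)^2 .$$

So $H_{u_\ell}(z(r))/r^2$ tends to a positive multiple of $\hat q$ as $r\to0$, and this multiple increases with $\ell$. The bound on the increments allows us to exchange the limits in $r$ and $\ell$. Hence $H\not\equiv0$.

Some component of $H$ therefore vanishes at $z_0$ to finite order. One of its partial derivatives vanishes at $z_0$ and has a nonzero gradient there. Cauchy's estimates now give (22).

*Case $a<\alpha$.* Put $H_u(z):=\Pi x_k(z)/S_k(\alpha)$ with $k=k_0+\ell$. By the proof of Lemma 3, $H_{u_\ell}$ converges uniformly to $x_\infty(z)$. By (7) and Cauchy's estimates, the derivative of $x_\infty$ vanishes nowhere in $U$ if $U$ is small.

Since the run follows a faster mode, $x_\infty(z_0)=0$. By (8), the increments of $H_{u_\ell}(z_0)$ are $\mathcal O(S_k(a)^2/S_k(\alpha))$. This is $\mathcal O(\omega(u_\ell))$, because $1-t(1-\alpha)\ge1-t$. With (21) we obtain (22) for a component of $H_u$.

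*Step 3: covering.* Taking $C$ to be an integer, there are only countably many choices in (22). Fix one. For every $u$ that satisfies the derivative bound, Fubini's theorem shows that $\{z\in R:|f_u(z)|\le C\omega(u)\}$ has measure $\mathcal O(\omega(u))$. Each $z_0$ under consideration lies, for all large $\ell$, in the union of these sets over $u\in\mathcal W_\ell$. By (20), such points form a null set. ∎

We can now state the main result. With $U$ and $C_0$ as above, let

$$U_1:=\{z_0\in U:\ \|\Pi x_0\|>C_0\|z_0-z^*\|^2\}.$$

Put $U_0:=U$ if $\widetilde E_*\prec0$, and $U_0:=U_1$ otherwise. In either case, $U_0$ contains all but a fraction $\mathcal O(r)$ of the ball of radius $r$ around $z^*$.

**Theorem 1:** Let Assumptions 1 and 2 hold, and consider SCQP, or SCP on a split problem. Every run from $U$ converges to $z^*$, and the following holds.

1. Every run from $U_0$ satisfies $t_k\ge\min\{\tau(\alpha),\beta^2/2\}$ for all large $k$.
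2. If the data are analytic, almost every run from $U_0$ satisfies
$$t_k\ge\tau(\alpha)\ \text{ for all large }k,\qquad \limsup_{k\to\infty}\|w_k-w^*\|^{1/k}\le\rho(\alpha).$$
If $\alpha\ge1/2$, this holds for every run from $U_1$, and analyticity is not needed.
3. For SCQP, the step lengths in part 2 are eventually equal to a constant $t_\infty$. If also $z_0\in U_1$, then $\|x_{k+1}\|/\|x_k\|\to1-t_\infty(1-\alpha)$.

*Proof:* By (7), runs from $U_1$ have $x_\infty\ne0$, so they follow the mode $\alpha$. By Lemma 3, every other run from $U_0$ follows a mode $a\le\alpha$ or eventually takes full steps. Since $\chi_a(t)$ increases with $a$, we have $\tau(a)\ge\tau(\alpha)$. Part 1 now follows from Lemma 5.

Exceptional runs form a null set by Lemma 6, and they cannot follow a mode $a\ge1/2$. Parts 2 and 3 thus follow from the regular case of Lemma 5 and from (7). ∎

**Corollary 1:** We have $\rho(\alpha)=\alpha$, so that the runs in part 2 eventually take full steps, if and only if

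$$2\alpha-1\le\beta\,(2\alpha-\alpha^2-\eta). \tag{23}$$

We have $\rho(\alpha)<1$ if and only if $2\alpha-1<\beta(1-\eta)$. For $\beta=1/2$, these conditions read $\alpha\le\sqrt{3-\eta}-1$ and $\alpha<(3-\eta)/4$.

*Proof:* The function $\chi_\alpha$ is strictly increasing in $t$. So $\tau(\alpha)=1$ is equivalent to $\chi_\alpha(\beta)\le\beta(1-\eta)$, and $\tau(\alpha)>0$ is equivalent to $\chi_\alpha(0)<\beta(1-\eta)$. ∎

## V. Further Considerations

Recursion (14) explains the thresholds. Damped steps accumulate constraint violation, measured by $\xi$ relative to the squared step. For large $\sigma$, the line search accepts step lengths up to about $(1-\eta)\xi$. Under a constant step length $t$ with $\chi_\alpha(t)>0$, the value of $\xi$ settles at $t/\chi_\alpha(t)$. The method is trapped at $t$ if this value is too small for $t/\beta$ to be accepted.

Since $\alpha^2<1-\eta$, condition (23) holds for all $\beta$ close enough to $1$. Within the scope of Theorem 1, finer backtracking therefore suffices to retain the full-step rate. The required $\beta$ depends only on $\alpha$ and $\eta$.

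For SCQP, the proofs do not use the specific form of $B(w,\mu)$. They apply to any positive semidefinite $C^2$ Hessian approximation that satisfies Assumption 1, with analyticity where Lemma 6 is used. This includes constrained Gauss–Newton and Levenberg–Marquardt steps with a fixed regularization.

Every problem can be made split by introducing variables $v_i$, with constraints $v_i=F_i(w)$ and $\phi_i(v_i)\le0$. This leaves the SCP subproblem in $w$ unchanged. It also preserves LICQ, strict complementarity, $\widetilde B_*$ and $\widetilde E_*$. Theorem 1 thus applies to SCP on the lifted problem once $\sigma$ exceeds the new multipliers. The next section shows that this reformulation, which has no effect on full-step SCP, can decide whether SCP with line search crawls.

Theorem 1 is asymptotic and does not bound the number of iterations before the step lengths recover. We also do not determine the worst-case rate in the oscillatory case, where Proposition 1 below shows that the conclusion $t_k\ge\tau(\alpha)$ can fail.

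## VI. Illustrative Examples

Let $\alpha\in(0,1)$ and $h:=1-\alpha$, and consider

$$\min_{w\in\mathbb R^2}\ w_2-\tfrac\alpha2w_1^2\quad\text{s.t.}\quad \tfrac12w_1^2-w_2\le0. \tag{24}$$

In this section, subscripts on $w$ and $d$ denote components. For $\kappa\in[0,1]$ we write (24) in the form (1), with

$$\phi_0(v)=\tfrac{1-\kappa}2v_1^2+v_2,\qquad F_0(w)=\big(w_1,\ w_2-\tfrac{1-\kappa+\alpha}2w_1^2\big),$$

$$\phi_1(v)=\tfrac\kappa2v_1^2+v_2,\qquad F_1(w)=\big(w_1,\ \tfrac{1-\kappa}2w_1^2-w_2\big).$$

We have $w^*=0$, $\mu^*=1$, $\widetilde B_*=1$ and $\widetilde E_*=-\alpha$. So Assumption 1 holds with $\widetilde E_*\prec0$. The problem is split for $\kappa=0$, where the two methods coincide, and for $\kappa=1$.

All subproblems return the multiplier $1$, and we initialize SCQP with this value. For $\kappa=0$ the initial multiplier is irrelevant.

**Theorem 2:** Let $\beta\in(0,1)$ and let Assumption 2 hold. For problem (24):

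1. Let $t\in\mathcal T$ with $t\ge\tau(\alpha)$, and let $\sigma$ be large enough. There is an open set of initial guesses, with $w^*$ in its closure, from which SCQP takes $t_k=t$ for all $k$, for every $\kappa$. Its rate is $1-t(1-\alpha)$.
2. For $\kappa=1$, SCP takes only full steps from every initial guess with $w_1\neq0$.
3. For every $\epsilon>0$ there are $\kappa\in(0,1)$ and $\sigma$ such that SCP has $t_k\le\epsilon$ for all $k$, and hence a rate of at least $1-\epsilon$, from an open set of initial guesses. This set contains the whole boundary of the feasible set except $w^*$.

*Proof:* Both methods give $d_1=-hw_1$. For $w_1\ne0$ put $\xi:=2f_1(w)/d_1^2$. A direct computation shows that an SCP step of length $t$ leads to

$$w_1^+=(1-th)w_1,\qquad \xi^+=\frac{\zeta(t)}{(1-th)^2},\qquad \zeta(t):=(1-t)\xi-\kappa t+t^2 .$$

With $N(y)=\max\{(\sigma-1)y,-y\}$, condition (6) becomes

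$$N(\zeta(t))\le(1-\eta t)N(\xi)+t\,e(t),\qquad e(t):=2-2\eta+\eta\kappa-th\in(1-2\eta,\,2). \tag{25}$$

For SCQP the same formulas hold with $\kappa$ replaced by $0$.

*Part 1.* For $\xi>0$, SCQP accepts $t'$ if and only if $t'\le(1-\eta)\xi+e(t')/(\sigma-1)$. Since $t\ge\tau(\alpha)$, we have $\chi_\alpha(t)>0$. With step length $t$, the map $\xi\mapsto\xi^+$ is then a contraction with fixed point $\xi^*=t/\chi_\alpha(t)$.

By (10), $t<(1-\eta)\xi^*$. If $t<1$, then (2) also gives $(1-\eta)\xi^*<t/\beta$. For large $\sigma$, the line search therefore selects $t$ on an invariant open interval around $\xi^*$. There $w_2=\mathcal O(w_1^2)$, so the rate is $1-th$.

*Part 2.* Here $\zeta(1)=0$, so (25) holds for $t=1$.

*Part 3.* Let $\bar t\in\mathcal T$ be small, and set

$$\nu:=\tfrac12(1/\beta-1),\qquad \kappa:=(1+\nu)\bar t,\qquad \sigma:=1+\bar t^{-2},\qquad X:=4\nu/\beta .$$

Thus $\kappa$ lies midway between $\bar t$ and $\bar t/\beta$. We may assume $\kappa\le1-2\eta$. If $t\le\kappa$ or $\zeta(t)\le0$, then $N(\zeta(t))\le(1-t)N(\xi)+\kappa t$, so $t$ is accepted. In particular, the selected step length $t$ is at least $\bar t$.

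Suppose $|\xi|\le X\bar t^2$. We claim that

$$t\le C\bar t,\qquad |\zeta(t)|\le(X-\nu)\bar t^2, \tag{26}$$

where $C$ depends only on $\beta$.

If $\xi>0$, then (25) implies $t\le\kappa+\xi+2\bar t^2<\bar t/\beta$. So $t=\bar t$ and $\zeta(t)=(1-\bar t)\xi-\nu\bar t^2$, which gives (26).

If $\xi\le0$, then (25) implies $\zeta(t)\le\bar t^2(|\xi|+2t)$. Hence $t^2-\kappa t\le(2X+2)\bar t^2$. This gives $t\le C\bar t$, and then $\zeta(t)\le\mathcal O(\bar t^3)$. For the lower bound on $\zeta(t)$ there are two cases.

- If $t\ge\bar t/\beta$, then $\zeta(t)\ge\xi+\nu\bar t^2/\beta\ge-(X-\nu)\bar t^2$.
- If $t=\bar t$, then $\bar t/\beta$ was rejected, so $\zeta(\bar t/\beta)>0$. This forces $|\xi|\le2\nu\bar t^2/\beta$, and hence $\zeta(t)\ge-(2\nu/\beta+\nu)\bar t^2\ge-(X-\nu)\bar t^2$.

This proves (26). For small $\bar t$ it follows that $|\xi^+|\le(X-\nu)\bar t^2/(1-C\bar t)^2<X\bar t^2$. The open set $\{w_1\ne0,\ |\xi|<X\bar t^2\}$ is thus invariant, and on it $t_k\le C\bar t\le\epsilon$. ∎

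Fix $\alpha$, $\beta$ and $\eta$. Define the *worst-case rate* of a method by taking the essential supremum of its rate over $U_0$, and then the supremum over all analytic problems and all $\sigma$ that satisfy Assumptions 1 and 2. Theorem 1 bounds it from above. Parts 1 (with $\kappa=0$) and 3 of Theorem 2 bound it from below.

**Corollary 2:** The worst-case rate of SCQP, and of SCP on split problems, is $\rho(\alpha)$. The worst-case rate of SCP on general problems (1) is $1$.

As a numerical instance of these formulas, take $\alpha=0.8$, $\eta=10^{-4}$, $\sigma=1000$ and $\beta=1/2$. The proof of part 1 applies with $t=1/128$, so the rate is about $0.9984$. One decimal digit then costs about 1470 iterations, compared with about 10 for full steps. With $\beta=0.7$, condition (23) holds and SCQP retains the rate $0.8$ from almost every nearby initial guess.

Our last example shows that the nonoscillatory assumption cannot be dropped, however small $\alpha$ is.

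**Proposition 1:** Let $\beta=1/2$, $\eta\in(0,1/2)$ and $\alpha\in(0,1/2]$, so that $\tau(\alpha)=1$. There is a split problem with quadratic data that satisfies Assumptions 1 and 2, except for $\widetilde E_*\prec\alpha\widetilde B_*$, on which both methods reject the full step infinitely often. This happens from an open cone of initial guesses with vertex $w^*$.

*Proof:* Choose $R>1$ with $R^3\le1+\alpha/2$ and $R^2(1-\alpha/16)\le1$. Put $a:=\alpha/R$ and $\sigma:=7$. On $\mathbb R^3$ let

$$f_1=\tfrac12(w_1-w_2)^2-w_3,\qquad f_0=\tfrac{1-a}2w_1^2+\tfrac{1+\alpha}2w_2^2-f_1 .$$

Take $\phi_1$ to be the identity, $\phi_0(v)=\frac12(v_1^2+v_2^2)+v_3$ and $F_0=\big(w_1,w_2,f_0-\frac12(w_1^2+w_2^2)\big)$. Then $\mu^*=1$, and both methods give $d_1=-(1-a)w_1$ and $d_2=-(1+\alpha)w_2$.

We have $D\ge d_1^2+d_2^2$ and $P(w+td)\le P(w)-tD+\frac{27}4t^2(d_1^2+d_2^2)$, so $t_k\ge1/16$. Consider $r:=d_2/d_1$. A full step multiplies $r$ by $-R$, and a damped step multiplies it by a factor in $(0,1-\alpha/16]$.

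Suppose a full step is taken with $r\in[1,1+\alpha/2]$. After it, $P\le2.6\,\alpha^2d_1^2$. A second full step would give $P\ge3(ad_1+\alpha d_2)^2\ge3\alpha^2d_1^2$, so it is rejected. Since full steps reverse the sign of $r$, no three consecutive steps are full while $1\le|r|\le1+\alpha/2$.

Start with $0<|r|<1$. Each stretch of iterations with $|r|\ge1$ begins with $|r|<R$. Two full steps followed by a damped one do not increase $|r|$. By induction, $|r|\le R^3$ throughout. But $r$ never vanishes, so it would be unbounded if all late steps were full. ∎

## VII. Conclusions

At nondegenerate, nonoscillatory solutions of analytic problems, and outside a set of initial guesses of density zero, the full-step rate $\alpha$ determines the worst-case local rate of SCQP under Armijo backtracking on the $\ell_1$ penalty function. For step halving and $\eta\to0$, full steps are eventually accepted below $\alpha=\sqrt3-1$, and arbitrarily slow convergence becomes possible at $\alpha=3/4$. SCP has the same worst-case rate on split problems, and lifting makes every problem split. On general convex-over-nonlinear constraints, SCP can be arbitrarily slow for every $\alpha$. The worst-case rate in the oscillatory case remains open.
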